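# The optimal rate of strong convergence to the solution selected by viscosity forward-backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity methods converge to one particular fixed point of a nonexpansive mapping $T$, described by the sunny nonexpansive retraction. We determine how fast this point can be computed under an error bound $\operatorname{dist}(x,\operatorname{Fix}T)\le\omega(\|x-Tx\|)$, where $\omega$ is concave, $\omega(0)=0$ and $\omega(t)\ge2t$. Let $1<p<\infty$ and $q=\min\{p,2\}$, and let the anchor lie within distance $D$ of $\operatorname{Fix}T$. In $L_p[0,1]$, the least worst-case error of a deterministic method using $N$ evaluations of $T$ is
$$D\min\{1,\omega(D/N)/D\}^{1-1/q},$$
up to constants depending only on $p$. A viscosity scheme with explicit parameters attains this bound in every $q$-uniformly smooth space. The lower bound allows finitely many parallel evaluations in each of $N$ rounds, and for $\omega(t)=2t$ it holds even for retractions. We also treat convex minimization in an infinite-dimensional Hilbert space, with $L$-Lipschitz gradient, $\mu$-quadratic growth and $L/\mu\ge8$. There the optimal error of deterministic first-order methods for the minimizer nearest to the anchor is of order $D\min\{1,\sqrt{L/\mu}/N\}$.

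**Keywords:** Viscosity approximation, forward-backward splitting, accretive operators, error bound, oracle complexity, minimal norm solution.

**2020 MSC:** 47H09, 47J25, 65Y20, 90C25.

## 1. Introduction

Inclusions and inverse problems often have many solutions, and regularization is used to choose one of them. The proximal point algorithm of Martinet [15] and Rockafellar [22] converges weakly to a solution that cannot be specified beforehand. In 1996, Lehdili and Moudafi [13] obtained strong convergence by adding a Tikhonov term. The anchored methods of Halpern [11], Moudafi [16] and Xu [26] serve the same purpose for fixed point problems. In 2012, López et al. [14] studied anchored forward-backward splitting for accretive operators.

In 2017, Sitthithakerngkiet, Promluang, Thounthong and Kumam [24] considered the scheme
$$y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^A_{r_n}(y_n-r_nBy_n+e_n)\tag{1.1}$$
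in uniformly convex and 2-uniformly smooth spaces, including $L_p$ for $p\ge2$. Here $A$ is m-accretive, $B$ is inverse strongly accretive, $S$ is nonexpansive and $f$ is a contraction. The target is the point $\bar x=Q_\Omega f(\bar x)$, where $\Omega=\operatorname{Fix}S\cap(A+B)^{-1}(0)$ and $Q_\Omega$ is the sunny nonexpansive retraction. We call $\bar x$ the *selected solution*. In a Hilbert space with $f\equiv0$, it is the solution of minimal norm.

The proof of [24, Lemma 3.1] identifies $\bar x$ with the fixed point of the contraction obtained by freezing the parameters in (1.1). If this were correct, Picard iteration would find $\bar x$ geometrically fast. It fails already on $\mathbb R$. For $S=B=I$, $A=0$, $f\equiv1$, $r_n=1/2$ and $e_n=0$, that fixed point is $\alpha_n/(1+\alpha_n)$, whereas $\Omega=\{0\}$. This raises the following question.

> If some solution can be found quickly, can the selected solution be found quickly too? If not, what is the best possible rate?

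A regularity assumption is needed, since computable rates of strong convergence do not exist in general [19]. The standard assumption is an error bound. It gives rates of convergence to *some* fixed point, and these are geometric when the bound is linear [5, 12].

For anchored methods, Sabach and Shtern [23] proved that the residual is $O(1/n)$. Optimality of residual bounds is studied in [6, 20], but a small residual does not identify the selected solution. The closest result known to us is due to Barros, Guigues, Behling and Santos [3]. For projection-based operators, not necessarily nonexpansive, with a Hölder error bound of exponent $\gamma$, they obtain the norm error $O(\alpha_n^{\gamma/(4-2\gamma)})$ for Halpern's iteration. In convex bilevel optimization, upper bounds under error bounds are given in [8], and lower bounds without error bounds in [27]. We know of no earlier matching lower bound for the distance to the selected solution under an error bound.

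The purpose of this paper is to answer the question in $L_p[0,1]$, for all $1<p<\infty$ and all admissible error bounds (Theorem 3.7). For example, suppose that $\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa\|x-Tx\|$ with $\kappa\ge2$. For small $\varepsilon/D$, accuracy $\varepsilon$ costs $O(\kappa\log(D/\varepsilon))$ evaluations for some solution. For the selected solution, the worst-case cost is
$$\Theta\big(\kappa\,(D/\varepsilon)^{\max\{2,\,p/(p-1)\}}\big).$$

The main work is the lower bound, especially for $p>2$. A Hilbert space example cannot simply be transplanted, because $L_p$ has no Euclidean plane that is the range of a norm-one projection when $p\ne2$ [1]. We build the hard mapping from exchanges along the edges of a weighted discrete cube. These are versions of the compressions used in extremal set theory and monotonicity testing [9, 10]. The adversary argument, with its small offsets, follows the resisting oracle method of Nemirovsky and Yudin [18].

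## 2. Preliminaries

All spaces are real. For a smooth Banach space $E$ and $q>1$, let $J_qx\in E^*$ be defined by $\langle x,J_qx\rangle=\|x\|^q$ and $\|J_qx\|=\|x\|^{q-1}$. Write $J=J_2$. Convexity gives
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x+y)\rangle.\tag{2.1}$$
For $1<q\le2$, the space is *$q$-uniformly smooth* if and only if there is $c_q$ such that
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+c_q\|y\|^q\tag{2.2}$$
for all $x,y$. The space $L_p$ has this property with $q=\min\{p,2\}$; see [25]. When $q=2$ we write $c_2=2K^2$.

Inequalities (2.1) and (2.2) imply $q\langle h,J_q(x+y)-J_qx\rangle\le c_q\|y+h\|^q$. Taking $\|h\|=\|y\|$, we obtain a constant $\Lambda\ge1$ with
$$\|J_qx-J_qy\|\le\Lambda\|x-y\|^{q-1}.\tag{2.3}$$

An operator $A$ is *accretive* if $\langle a-a',J(x-x')\rangle\ge0$ for $a\in Ax$ and $a'\in Ax'$. It is *m-accretive* if, in addition, its nonexpansive resolvents $J_r^A=(I+rA)^{-1}$ are defined on all of $E$. A mapping $B$ is *$\alpha$-inverse strongly accretive* if $\langle Bx-By,J(x-y)\rangle\ge\alpha\|Bx-By\|^2$.

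**Lemma 2.1** ([7, 21]). *Let $C$ be a closed convex subset of a uniformly smooth space, and let $T:C\to C$ be nonexpansive with $\Omega=\operatorname{Fix}T\ne\emptyset$. There is a unique sunny nonexpansive retraction $Q_\Omega:C\to\Omega$. The point $Q_\Omega u$ is the unique $z\in\Omega$ such that $\langle u-z,J(y-z)\rangle\le0$ for all $y\in\Omega$.*

Here $J$ may be replaced by any $J_q$. Nonexpansiveness gives $\|u-Q_\Omega u\|\le2\operatorname{dist}(u,\Omega)$.

**Lemma 2.2** ([2]). *If $E$ is 2-uniformly smooth and $B$ is $\alpha$-inverse strongly accretive, then for $r>0$,*
$$\|(I-rB)x-(I-rB)y\|^2\le\|x-y\|^2-2r(\alpha-K^2r)\|Bx-By\|^2.$$

**Lemma 2.3** ([4]). *On a Hilbert space, let $F=g+\phi$ have a minimizer $z$, where $g$ is convex with $L$-Lipschitz gradient and $\phi$ is proper, convex and lower semicontinuous. After $k$ steps from $x_0$, each using one gradient and one proximal evaluation, the accelerated forward-backward method satisfies $F(x_k)-F(z)\le2L\|x_0-z\|^2/k^2$.*

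A function $\omega:[0,\infty)\to[0,\infty)$ is *admissible* if it is concave, $\omega(0)=0$ and $\omega(t)\ge2t$. Then $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Our error bound is
$$\operatorname{dist}(x,\operatorname{Fix}T)\le\omega(\|x-Tx\|).\tag{2.4}$$

An *$N$-round method* receives an anchor $u$ and produces nonempty finite sets $F_1,\dots,F_{N+1}\subset E$. The set $F_k$ is an arbitrary function of $u$ and of the values of $T$ on $F_1\cup\dots\cup F_{k-1}$. The points of $F_{N+1}$ are its *outputs*. The method may depend on $E,\omega,D$ and $N$. When all the $F_k$ are singletons, it is an ordinary deterministic method with $N$ evaluations.

## 3. Main results

We first reduce the splitting problem to a single mapping.

**Lemma 3.1.** *Let $E$ be strictly convex and 2-uniformly smooth, and let $C\subset E$ be closed and convex. Let $A$ be m-accretive with $D(A)\subset C$, let $B:C\to E$ be $\alpha$-inverse strongly accretive, and let $S:C\to C$ be nonexpansive. Suppose that $0<r<\alpha/K^2$ and $\Omega=\operatorname{Fix}S\cap(A+B)^{-1}(0)\neq\emptyset$. Then $T=SJ_r^A(I-rB)$ is nonexpansive and $\operatorname{Fix}T=\Omega$.*

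*Proof.* Lemma 2.2 gives nonexpansiveness, and clearly $\Omega\subset\operatorname{Fix}T$. Let $x=Tx$, $z\in\Omega$ and $v=J_r^A(x-rBx)$. Then
$$\|x-z\|\le\|v-z\|\le\|(I-rB)x-(I-rB)z\|\le\|x-z\|.$$
Equality holds throughout, so $Bx=Bz$ by Lemma 2.2. Since $(x-v)/r-Bx\in Av$ and $-Bz\in Az$, accretivity gives $\langle x-z,J(v-z)\rangle\ge\|v-z\|^2$. Strict convexity now yields $x=v$. Hence $x\in(A+B)^{-1}(0)$ and $Sx=x$. $\square$

**Theorem 3.2.** *Let $E$ be $q$-uniformly smooth, $1<q\le2$, and let $C\subset E$ be closed and convex. Let $T:C\to C$ be nonexpansive with $\Omega=\operatorname{Fix}T\ne\emptyset$. Let $f:C\to C$ be a $\rho$-contraction, $0\le\rho<1$, and let $\bar x=Q_\Omega f(\bar x)$. For $\beta\in[0,1)$ put*
$$c=\frac2{(1-\beta)(1-\rho)},\qquad s_n=n+c+1,\qquad\alpha_n=\frac c{s_n},\qquad c_1=\frac{5c}{1-\beta}.$$
*Given $x_0\in C$, define*
$$y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad x_{n+1}=\beta x_n+(1-\beta)Ty_n.\tag{3.1}$$
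*Let $D>0$ bound both $\|x_0-\bar x\|$ and $\|f(\bar x)-\bar x\|/(1-\rho)$. Suppose that (2.4) holds, with $\omega$ admissible, for all $x\in C$ with $\|x-\bar x\|\le D$. Then $\|x_n-\bar x\|\le D$ and*
$$\|x_n-\bar x\|^q\le2q\Lambda D\,\big(c_1\omega(D/s_n)\big)^{q-1}\qquad(n\ge0).$$

*Proof.*

**Step 1.** We bound the iterates. We have
$$\|y_n-\bar x\|\le(1-(1-\rho)\alpha_n)\|x_n-\bar x\|+(1-\rho)\alpha_nD.$$
By induction, all $x_n$ and $y_n$ lie within $D$ of $\bar x$. In particular, $\|f(x_n)-x_n\|\le2D$.

**Step 2.** We bound the residual, following [23]. Put $\delta_n=\|x_{n+1}-x_n\|$. Subtracting consecutive equations in (3.1) gives
$$\delta_n\le\Big(1-\frac2{s_n}\Big)\delta_{n-1}+\frac{2cD}{s_ns_{n-1}}.$$
Since $\delta_0\le2D\le3cD/s_0$, induction gives $\delta_n\le3cD/s_n$. Hence
$$\|y_n-Ty_n\|\le2D\alpha_n+\frac{\delta_n}{1-\beta}\le\frac{c_1D}{s_n},\qquad\operatorname{dist}(y_n,\Omega)\le c_1\omega(D/s_n).\tag{3.2}$$

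**Step 3.** We estimate the distance to $\bar x$. For every $z\in\Omega$ we have $\langle f(\bar x)-\bar x,J_q(z-\bar x)\rangle\le0$. By (2.3),
$$\langle f(\bar x)-\bar x,J_q(y_n-\bar x)\rangle\le(1-\rho)D\Lambda\operatorname{dist}(y_n,\Omega)^{q-1}.$$
Put $a_n=\|x_n-\bar x\|^q$ and $b_n=q\Lambda D(c_1\omega(D/s_n))^{q-1}$. By (2.1) and (3.2),
$$\|y_n-\bar x\|^q\le(1-(1-\rho)\alpha_n)a_n+(1-\rho)\alpha_nb_n.$$
Therefore $a_{n+1}\le(1-2/s_n)a_n+(2/s_n)b_n$.

The sequence $s_nb_n$ is nondecreasing, because $\omega$ is concave and $q\le2$. Also $a_0\le D^q\le b_0$. If $a_n\le2b_n$, then
$$a_{n+1}\le2b_n\frac{s_n-1}{s_n}\le2b_{n+1}\frac{s_n^2-1}{s_n^2}\le2b_{n+1}.$$
This completes the induction. $\square$

**Corollary 3.3.** *Under the assumptions of Lemma 3.1, let $T=SJ_r^A(I-rB)$ satisfy (2.4). Take $r_n=r$, $\beta_n=\beta$, $e_n=0$ and $\alpha_n,D$ as in Theorem 3.2. Then (1.1) satisfies $\|x_n-\bar x\|=O\big(\sqrt{D\,\omega(D/n)}\big)$, with a constant depending only on $K,\beta,\rho$.*

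We now construct mappings on which no method does better. Fix $1<p<\infty$, an integer $M\ge1$, and numbers $\kappa\ge1$ and $\theta\in(0,1/2]$. Put
$$m=\frac\theta{1-\theta},\qquad w=\kappa m,\qquad d=\frac\kappa{M+1},\qquad D_0=w^{1/p}.$$
Give $\Gamma=\{0,1\}^M$ the product probability $P$ with $P(\gamma_i=1)=\theta$, and let $|\gamma|=\sum_i\gamma_i$. An *edge in direction $i$* is a pair $(\gamma,\gamma+e_i)$ with $\gamma_i=0$, where $e_i$ now denotes the $i$th unit vector. On such an edge, $P(\gamma+e_i)=mP(\gamma)$.

Let $X$ be the space of pairs $x=(a,b)$ of functions in $L_p(\Gamma\times[0,1])$, with
$$\|x\|^p=w\|a\|_p^p+\|b\|_p^p.$$
All operations below act separately at each point of the factor $[0,1]$, which we suppress. Define
$$\mathcal E=\{(a,b):a(\gamma)\ge b(\gamma+e_i)\text{ on every edge}\},$$
$$\mathcal M=\{(a,b):a,b\text{ are nonincreasing in each }\gamma_i,\ a\ge b-d\}.$$

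We use two mappings of $\mathbb R^2$.

- The *exchange* sends $(s,t)$ to $(\max\{s,t\},\min\{s,t\})$.
- The *pooling* with weights $w_1,w_2>0$ and gap $\sigma\ge0$ sends $(s,t)$ to $(s+w_2h,\,t-w_1h)$, where $h=(t-\sigma-s)^+/(w_1+w_2)$. It is a retraction onto $\{s\ge t-\sigma\}$.

Both are continuous and piecewise affine. Their linear parts are the identity, the transposition or a weighted averaging. Thus both preserve order and commute with adding a common constant. The exchange is nonexpansive for the $\ell_p$ norm with equal weights, and the pooling is nonexpansive for the $\ell_p$ norm with weights $w_1,w_2$.

Define the following operations on $X$, for $1\le i\le M$.

- $\Pi_i$ applies the pooling with weights $1-\theta,\theta$ and gap $0$ to $(a(\gamma),a(\gamma+e_i))$ and to $(b(\gamma),b(\gamma+e_i))$, on every edge in direction $i$.
- $\Pi_0$ applies the pooling with weights $w,1$ and gap $d$ to every pair $(a(\gamma),b(\gamma))$.
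- $R_i$ applies the exchange to $(a(\gamma),b(\gamma+e_i))$ on every edge in direction $i$.

Let $\Pi=\Pi_0\Pi_M\cdots\Pi_1$ and $R=R_M\cdots R_1$. Writing $R(a,b)=(a',b')$, put
$$T_1(a,b)=\big((1-\kappa^{-1})a+\kappa^{-1}a',\ b'\big),\qquad T=T_1\Pi.\tag{3.3}$$

**Lemma 3.4.** *The mapping (3.3) has the following properties.*

(i) *It is order preserving and nonexpansive, and $\Omega:=\operatorname{Fix}T=\mathcal E\cap\mathcal M$. If $\kappa=1$, it is a retraction.*

(ii) *For $x\in X$ and $t=\|x-Tx\|$, we have $\operatorname{dist}(x,\Omega)\le t+\kappa\min\{t,D_0/(M+1)\}$.*

(iii) *For $u=(-1,0)$, we have $Q_\Omega u=(\bar a,\bar b)$, where*
$$\bar a(\gamma)=\varphi(|\gamma|+1),\qquad\bar b(\gamma)=\varphi(|\gamma|),\qquad\varphi(\ell)=-\frac{\kappa\ell}{M+1+(\kappa-1)\ell}.$$

*Proof.* (i) All the operations preserve order, and $\Pi$ is nonexpansive. Since $P(\gamma+e_i)=mP(\gamma)$, the mapping $R$ is nonexpansive for the norm $(m\|a\|_p^p+\|b\|_p^p)^{1/p}$. Denote differences between two inputs by $\Delta$. By convexity,
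$$\|\Delta T_1\|^p\le(w-m)\|\Delta a\|_p^p+m\|\Delta a'\|_p^p+\|\Delta b'\|_p^p\le w\|\Delta a\|_p^p+\|\Delta b\|_p^p.$$
Thus $T$ is nonexpansive.

After $\Pi_i$, both components are nonincreasing in $\gamma_i$. Every $\Pi_j$ and $R_j$ with $j\ne i$ preserves this property, because it applies the same order-preserving operation on the faces $\gamma_i=0$ and $\gamma_i=1$. Hence $\Pi$ is a retraction onto $\mathcal M$.

Each $R_i$ can only increase $a$ and decrease $b$. Therefore an inequality of $\mathcal E$ remains true once it has been enforced, and $R$ is a retraction onto $\mathcal E$. For the same reason, $R_i$ preserves $a\ge b-d$. It also preserves monotonicity in $\gamma_i$, since it changes $a$ only where $\gamma_i=0$ and $b$ only where $\gamma_i=1$.

It follows that $R(\mathcal M)\subset\mathcal M$ and $T_1(\mathcal M)\subset\mathcal M$. Since $\operatorname{Fix}T_1=\mathcal E$, assertion (i) follows.

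(ii) Let $y=Tx=(a,b)\in\mathcal M$. Then $Ry\in\Omega$ and
$$\|y-Ry\|\le\kappa\|y-T_1y\|=\kappa\|Tx-T^2x\|\le\kappa t.$$
The point $(\max\{a,b\},b)$ also belongs to $\Omega$, and its distance from $y$ is at most $dD_0$. These two estimates prove (ii).

(iii) We have
$$s(\ell):=\varphi(\ell)-\varphi(\ell+1)=\frac{\kappa(M+1)}{(M+1+(\kappa-1)\ell)(M+1+(\kappa-1)(\ell+1))}\in(0,d].\tag{3.4}$$
So $\bar x=(\bar a,\bar b)$ lies in $\Omega$, with equality in all the constraints of $\mathcal E$.

Let $y=(a,b)\in\Omega$ and $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. On every edge,
$$\psi(b-\bar b)(\gamma+e_i)\le\psi(a-\bar a)(\gamma).$$
Let $a_\ell$ and $b_\ell$ be the means of $\psi(a-\bar a)$ and $\psi(b-\bar b)$ over $\{|\gamma|=\ell\}\times[0,1]$. Averaging over all edges between levels $\ell$ and $\ell+1$ gives $b_{\ell+1}\le a_\ell$.

Put $P_\ell=P(|\gamma|=\ell)$. From $P_{\ell+1}/P_\ell=m(M-\ell)/(\ell+1)$ we obtain
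$$wP_\ell(1+\varphi(\ell+1))=P_{\ell+1}|\varphi(\ell+1)|\qquad(0\le\ell<M).$$
Since $\varphi(0)=0$ and $\varphi(M+1)=-1$,
$$\langle u-\bar x,J_p(y-\bar x)\rangle=\sum_{\ell=0}^{M-1}P_{\ell+1}|\varphi(\ell+1)|\,(b_{\ell+1}-a_\ell)\le0.$$
Lemma 2.1 gives (iii). $\square$

The next lemma says that a round of evaluations reveals at most one new coordinate of the cube. For $\delta>0$ put
$$\eta_i=2\delta i,\qquad z_k=\sum_{i\le k}\eta_i\gamma_i\,(1,1),\qquad z=z_M,\qquad\lfloor x\rfloor_\delta=\delta\lfloor x/\delta\rfloor,$$
where the last operation acts on both components. Let $T_{(k)}$ be (3.3) with all $\Pi_j$ and $R_j$, $j>k$, omitted. Define
$$\widetilde Tx=z+T(x-z),\qquad\widetilde T_{(k)}x=z_k+T_{(k)}(x-z_k).$$

**Lemma 3.5.** *Let $1\le k\le M$. If $\lfloor x\rfloor_\delta$ does not depend on $\gamma_k,\dots,\gamma_M$, then $\widetilde Tx=\widetilde T_{(k)}x$.*

*Proof.* Run the computation of $T$ on the true input $x-z$ and on the reference input $\lfloor x\rfloor_\delta-z$. Each operation preserves order and commutes with constants. So at every stage the true values exceed the reference values by an amount in $[0,\delta]$.

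The reference input has the form
$$v-\sum_{j\ge k}\eta_j\gamma_j\,(1,1),\qquad v\text{ independent of }\gamma_k,\dots,\gamma_M.\tag{3.5}$$
The operations $\Pi_0$, and $\Pi_i,R_i$ with $i<k$, preserve this form. For $j\ge k$, a pair of the form (3.5) decreases in direction $j$ by $\eta_j\ge2\delta$. Hence $\Pi_j$ changes nothing in either computation.

Now consider $R_k$ in the reference computation, with all other coordinates fixed. Before the exchange, the values at $\gamma_k=0,1$ are
$$a(0)=s,\quad a(1)=s-\eta_k,\qquad b(0)=t,\quad b(1)=t-\eta_k.$$
Afterwards $a(0)=\max\{s,t-\eta_k\}$ and $b(1)=\min\{s,t-\eta_k\}$. Thus $a\ge b-\eta_k$ everywhere.

The dependence on $\gamma_j$, for $j>k$, is still only through the term $-\eta_j\gamma_j$. So on each edge in such a direction,
$$a(\gamma)-b(\gamma+e_j)\ge\eta_j-\eta_k\ge2\delta.$$
Hence $R_j$ changes nothing in either computation for $j>k$.

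We have shown that $T(x-z)=T_{(k)}(x-z)$. Finally, $T_{(k)}$ commutes with adding $z-z_k$, which proves the lemma. $\square$

**Theorem 3.6.** *Let $1<p<\infty$ and $q=\min\{p,2\}$. Let $\omega$ be admissible, $D>0$ and $N\ge1$. For every $N$-round method on $E=L_p[0,1]$, there are an order-preserving nonexpansive mapping $T:E\to E$ satisfying (2.4) everywhere and an anchor $u$ with $\operatorname{dist}(u,\operatorname{Fix}T)\le D$, such that every output $x$ satisfies*
$$\|x-Q_{\operatorname{Fix}T}u\|\ge c_pD\min\{1,\omega(D/N)/D\}^{1-1/q}.$$
*The constant $c_p>0$ depends only on $p$. If $\omega(t)=2t$, then $T$ can be taken to be a retraction.*

*Proof.*

**Step 1.** We choose the parameters. Put
$$M=2N,\qquad t_0=\frac D{M+1},\qquad\kappa=\min\Big\{N,\frac{\omega(t_0)}{2t_0}\Big\},\qquad\theta=\begin{cases}1/(2\kappa),&p\ge2,\\1/(2N),&p<2.\end{cases}$$
Then $\kappa\ge1$ and $\kappa\theta\le1/2$. Concavity of $\omega$ gives
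$$t+\kappa\min\{t,t_0\}\le\omega(t)\quad(t\ge0),\qquad\frac\kappa N\ge\min\Big\{1,\frac{\omega(D/N)}{2D}\Big\}.\tag{3.6}$$

Split $[0,1]$ into halves and rescale. This identifies $E$, linearly and with its order, with pairs $(a,b)$ of functions on $[0,1]$ under the norm $(w\|a\|_p^p+\|b\|_p^p)^{1/p}$. Choose the scale so that all norms are multiplied by $D_0/D$. Give the method the anchor $u=(-1,0)$, and fix a small $\delta>0$.

**Step 2.** We construct the cube coordinates while the method runs. Before round $k$, suppose that $[0,1]$ has been identified, as a measure space, with $\{0,1\}^{k-1}\times[0,1]$.

The method produces $F_k$. Consider the finitely many functions $\lfloor x\rfloor_\delta$ with $x\in F_1\cup\dots\cup F_k$, as vector-valued functions of the last variable. They partition that copy of $[0,1]$ into countably many sets on which they are all constant.

Each such set $Y$ of positive measure is isomorphic, modulo null sets, to $\{0,1\}\times Y$ with weights $1-\theta,\theta$. Combine these isomorphisms and call the new binary coordinate $\gamma_k$. None of the functions just considered depends on $\gamma_k$.

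For $k\le N$, answer each $x\in F_k$ with $\widetilde T_{(k)}x$, which is determined by the identifications made so far. Treat the outputs in the same way at stage $N+1$, without answering. Then continue with no new points until $\gamma_M$ is defined.

The space is now identified with $X$. For $x\in F_k$, the function $\lfloor x\rfloor_\delta$ is independent of $\gamma_k,\dots,\gamma_M$. By Lemma 3.5, all the answers agree with the single mapping $\widetilde T$.

**Step 3.** We check that $\widetilde T$ is an allowed instance. It is a translate of $T$, so Lemma 3.4(ii) and (3.6) give (2.4) after rescaling. Since $-z\in\Omega$, the origin is a fixed point of $\widetilde T$. Its distance from $u$ is $D_0$, which corresponds to $D$.

The selected solution is $z+Q_\Omega(u-z)$. It lies within $2\|z\|$ of $(\bar a,\bar b)$, and
$$\|z\|\le(w+1)^{1/p}\delta M(M+1).$$

**Step 4.** We estimate the error. The second component of any output is within $\delta$ of a function $g$ that is independent of $\gamma_{N+1},\dots,\gamma_M$. Put $\zeta=\sum_{i>N}(\gamma_i-\theta)$. Then $\mathbb E[g\zeta]=0$, so
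$$\mathbb E[(g-\bar b)\zeta]=N\theta(1-\theta)\,\mathbb E\,s(\ell),$$
where $\ell$ is binomial with parameters $M-1$ and $\theta$.

The function $s$ in (3.4) is log-convex, and hence convex, on $[0,\infty)$. By Jensen's inequality,
$$\mathbb E\,s(\ell)\ge\frac{\kappa(M+1)}{(M+1+\kappa\theta M+\kappa)^2}\ge\frac\kappa{9(M+1)}.$$
Let $p'=p/(p-1)$. Using Hölder's inequality, $N/(M+1)\ge1/3$ and $w\le2\kappa\theta$, we obtain
$$\frac{\|g-\bar b\|_p}{D_0}\ge\frac{(\kappa\theta)^{1/p'}}{108\,\|\zeta\|_{p'}}.\tag{3.7}$$

If $p\ge2$, then $\kappa\theta=1/2$ and $\|\zeta\|_{p'}\le\|\zeta\|_2\le\sqrt{N/(2\kappa)}$. So (3.7) is at least $\sqrt{\kappa/N}/216$.

If $p<2$, then $N\theta=1/2$ and
$$\mathbb E\,e^{|\zeta|}\le e^{1/2}(1+\theta(e-1))^N\le4.$$
Thus $\|\zeta\|_{p'}$ is bounded in terms of $p$, and (3.7) is at least a positive constant, depending on $p$, times $(\kappa/N)^{1-1/p}$.

These estimates do not depend on $\delta$. We may therefore choose $\delta$ at the outset so that $\delta+2\|z\|$ costs at most half of the bound. Now (3.6) gives the assertion. If $\omega(t)=2t$, then $\kappa=1$ and $\widetilde T$ is a retraction. $\square$

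Let $e_N(p,\omega,D)$ be the infimum, over deterministic methods with $N$ evaluations, of the worst-case distance from the output to $Q_{\operatorname{Fix}T}u$. The worst case is taken over nonexpansive self-mappings $T$ of $L_p[0,1]$ satisfying (2.4), and anchors with $\operatorname{dist}(u,\operatorname{Fix}T)\le D$.

**Theorem 3.7.** *Let $1<p<\infty$ and $q=\min\{p,2\}$. For all admissible $\omega$, all $D>0$ and all $N\ge1$,*
$$c_p\le\frac{e_N(p,\omega,D)}{D\min\{1,\omega(D/N)/D\}^{1-1/q}}\le C_p,$$
*where the positive constants depend only on $p$.*

*Proof.* The lower bound is Theorem 3.6. For the upper bound, apply Theorem 3.2 with $f\equiv u$, $x_0=u$, $\beta=0$ and $2D$ in place of $D$. $\square$

The optimal parameters do not depend on $\omega$, $D$ or $p$. Taking $C=E$, $A=B=0$ and $S=T$ shows that Corollary 3.3 is optimal in $L_p[0,1]$, $p\ge2$, among deterministic methods that evaluate $S$, $B$ and resolvents of $A$.

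**Corollary 3.8.** *In $L_p[0,1]$, let $\varepsilon/D$ be sufficiently small in terms of $p$, and put $\nu=\max\{2,p/(p-1)\}$. For deterministic methods, the worst-case number of evaluations needed to find the selected solution within $\varepsilon$ has order*

(i) *$\kappa(D/\varepsilon)^\nu$, if $\omega(t)=\kappa t$ with $\kappa\ge2$;*

(ii) *$(D/\varepsilon)^\nu$, if $T$ is known to be a nonexpansive retraction.*

In case (i), (3.2) shows that a run of $O(\kappa)$ steps, anchored at its starting point, halves the distance to $\operatorname{Fix}T$. Restarting therefore finds a point within $\varepsilon$ of some solution in $O(\kappa\log(D/\varepsilon))$ evaluations. In case (ii), one evaluation finds an exact solution.

**Remark 3.9.** Theorem 3.6 also covers randomized methods whose seed takes countably many values. Choose finitely many seeds of total probability at least $1-\eta$, and regard their runs as one parallel method. On the resulting instance, the lower bound holds with probability at least $1-\eta$.

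## 4. Some applications

In this section $H$ is a separable infinite-dimensional Hilbert space, so $Q_\Omega$ is the metric projection $P_\Omega$.

### 4.1. Application to variational inequalities

Let $C\subset H$ be closed and convex, and let $B:C\to H$ be $\alpha$-inverse strongly monotone. Let $\Omega\neq\emptyset$ be the set of $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$.

**Theorem 4.1.** *Let $\kappa\ge4$. Consider the problems that satisfy*
$$\operatorname{dist}(x,\Omega)\le\kappa\|x-P_C(x-\alpha Bx)\|\qquad(x\in C),$$
*with an anchor $u\in C$ such that $\operatorname{dist}(u,\Omega)\le D$. The optimal worst-case error of deterministic methods for $P_\Omega u$, using $N$ evaluations of $B$ and of $P_C$, has order $D\min\{1,\sqrt{\kappa/N}\}$.*

*Proof.* For the upper bound, apply Theorem 3.2 to the nonexpansive mapping $P_C(I-\alpha B)$, whose fixed point set is $\Omega$. For the lower bound, take $T$ from Theorem 3.6 with $p=2$ and $\omega(t)=\kappa t/2$. Put $C=H$ and $B=(I-T)/(2\alpha)$. This $B$ is $\alpha$-inverse strongly monotone and satisfies the stated error bound. $\square$

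### 4.2. Application to minimal norm solutions of convex problems

Let $F=g+\phi$ be as in Lemma 2.3, with $\Omega=\operatorname{argmin}F$. Assume quadratic growth:
$$F(x)-\min F\ge\frac\mu2\operatorname{dist}(x,\Omega)^2.\tag{4.1}$$
Put $\kappa=L/\mu$. Some minimizer can then be approximated in $O(\sqrt\kappa\log(1/\varepsilon))$ steps by restarted accelerated methods; see [17]. The next theorem shows that no geometric rate is possible for the nearest minimizer. Its upper bound is a standard continuation argument, related to the penalty methods of [8].

**Theorem 4.2.** *Let $\kappa\ge8$ and $N\ge1$.*

(i) *There is a method, using at most $N$ gradient and $N$ proximal evaluations, whose output lies within $128D\min\{1,\sqrt\kappa/N\}$ of $P_\Omega u$ whenever (4.1) holds and $\operatorname{dist}(u,\Omega)\le D$.*

(ii) *For every $N$-round method that evaluates $g$ and $\nabla g$, there is such a problem, with $\phi=0$, on which every output is at distance at least $\frac1{200}D\min\{1,\sqrt\kappa/N\}$ from $P_\Omega u$.*

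*Proof.* (i) Put $\bar x=P_\Omega u$ and $t_j=\mu4^{-j}$. Let $z_j$ minimize $F+\frac{t_j}2\|\cdot-u\|^2$, and put $d_j=\operatorname{dist}(z_j,\Omega)$. Strong convexity and (4.1) give
$$\frac\mu2d_j^2+t_j\|z_j-\bar x\|^2\le t_j\langle u-\bar x,z_j-\bar x\rangle\le t_jDd_j.$$
Maximizing over $d_j$ gives $\|z_j-\bar x\|\le2^{-j}D$.

Start from $v_0=u$. Obtain $v_j$ from $v_{j-1}$ by $\lceil15\cdot2^j\sqrt\kappa\rceil$ accelerated steps on the $j$th regularized problem. Lemma 2.3 and $t_j$-strong convexity give $\|v_j-z_j\|\le\frac15\|v_{j-1}-z_j\|$. By induction, $\|v_j-\bar x\|\le2^{1-j}D$.

The first $j$ stages use at most $32\cdot2^j\sqrt\kappa$ steps. Output $v_j$ for the largest $j\ge0$ for which this number is at most $N$. If there is no such $j$, output $u$.

(ii) **Step 1.** We define a finite-dimensional function. Put
$$m=\lfloor\sqrt{\kappa/8}\rfloor,\qquad h=1+\lceil2N/m\rceil,\qquad n=2mh.$$
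Take two disjoint cycles, each with $n$ vertices. Divide each into consecutive segments of $m$ vertices, numbered $0,\dots,2h-1$.

For $x\in\mathbb R^{2n}$ and an edge $e=\{i,i'\}$ inside a segment, put $d_e=|x_i-x_{i'}|$. If $i$ lies in an even segment and $i'$ in an odd one, put $d_e=(x_i-x_{i'})^+$. The function $g_0=\frac12\sum_ed_e^2$ is convex and has a 4-Lipschitz gradient. Its minimizing set $\Omega_0$ consists of the vectors that are constant on segments, with each even segment no higher than its two neighbours.

Given $x$, replace its values on each odd segment by their maximum. On each even segment, use the minimum of $x$ over that segment and the two adjacent vertices. The resulting vector belongs to $\Omega_0$.

At a vertex, the change is at most the sum of $d_e$ over the internal edges of its segment, together with the two boundary edges if the segment is even. Each edge is used for only one segment. By the Cauchy–Schwarz inequality,
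$$\operatorname{dist}(x,\Omega_0)^2\le m(m+1)\sum_ed_e^2\le4m^2g_0(x).$$
Thus $g_0$ has condition number at most $8m^2\le\kappa$.

**Step 2.** We compute a projection. Let $u_0$ equal $1$ on even segments and $-1$ on odd segments, except that it equals $2$ on segment $0$ of the first cycle. Then $\|u_0\|\le2\sqrt n$. Let $\bar x$ equal $1/(2h)$ on the first cycle and $0$ on the second.

For $y\in\Omega_0$, with segment values $y_s$ and $y_s'$ on the two cycles,
$$\frac1m\langle u_0-\bar x,y-\bar x\rangle=\sum_s(-1)^sy_s+y_0-\frac1{2h}\sum_sy_s+\sum_s(-1)^sy_s'.$$
On either cycle, the alternating sum is minus half the cyclic total variation. Also, $y_0$ exceeds the mean by at most half that variation. The expression is therefore nonpositive, and $\bar x=P_{\Omega_0}u_0$.

**Step 3.** We limit the information gained in a round. Let $V_k$ consist of the vectors that agree with one common $2m$-periodic sequence on the whole second cycle and on the vertices of the first cycle at distance greater than $k$ from segment $0$. These are increasing subspaces, $u_0\in V_0$, and $\nabla g_0(V_k)\subset V_{k+1}$.

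At least $n-m-2N\ge n/2$ vertices of the first cycle lie at distance greater than $N$ from segment $0$. Pairing them with the corresponding vertices of the second cycle gives
$$\operatorname{dist}(\bar x,V_N)^2\ge\frac n2\cdot\frac1{8h^2}.$$
Since $h\le4\max\{1,N/m\}$ and $m\ge\sqrt{\kappa/32}$,
$$\frac{\operatorname{dist}(\bar x,V_N)}{\|u_0\|}\ge\frac1{8h}\ge\frac1{200}\min\{1,\sqrt\kappa/N\}.$$

**Step 4.** We construct a linear isometry $U:\mathbb R^{2n}\to H$ while the method runs, and take $g=g_0\circ U^*$. Define $U$ first on $V_0$, and put $u=Uu_0$.

When $F_k$ is produced, $U$ is known on $V_{k-1}$. Require all further directions of its range to be orthogonal to $F_k$. Then $U^*x$ is known and lies in $V_{k-1}$ for every $x\in F_k$. Extend $U$ to $V_k$, and answer with $g_0(U^*x)$ and $U\nabla g_0(U^*x)$.

Treat the outputs in the same way and complete $U$. Each output $x$ has $U^*x\in V_N$, whereas the nearest minimizer is $U\bar x$. Hence its error is at least $\operatorname{dist}(\bar x,V_N)$.

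The function $g$ has the same smoothness and growth bounds as $g_0$, and $0$ is a minimizer. Rescaling to Lipschitz constant $L$ and $\|u\|=D$ completes the proof. $\square$

## 5. Numerical example

The following example can be computed exactly and shows the mechanism behind Theorem 3.6.

**Example 5.1.** On Euclidean $\mathbb R^{M+1}$, with coordinates $\xi_0,\dots,\xi_M$, let $T$ exchange $\xi_0$ and $\xi_i$ whenever $\xi_0<\xi_i$, successively for $i=1,\dots,M$. This is a nonexpansive retraction onto $\Omega=\{\xi_0\ge\xi_i\text{ for all }i\}$. For $u=-e_0$, the selected solution is $\bar x=-(1,\dots,1)/(M+1)$.

Run (3.1) with $f\equiv u$, $\beta=0$ and the classical choice $\alpha_n=1/(n+1)$. Induction gives, for $1\le n\le M$,
$$x_n=-\frac{e_1+\dots+e_n}n,\qquad\|x_n-\bar x\|^2=\frac1n-\frac1{M+1}.$$
For $M=9999$ the values are as follows.

| $n$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
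| residual | 0 | 0 | 0 | 0 |
| distance to $\bar x$ | 0.99995 | 0.31607 | 0.09950 | 0.03000 |

Each of these iterates is an exact solution, but the selected solution is approached only at the rate $n^{-1/2}$.

In the $\ell_p$ norm, this example gives the exponent $1-1/p$, which is not sharp for $p>2$. The operations $R_i$ of Section 3 perform the same exchanges on the coefficients of the pair $(\xi_0+\sum_i\xi_i\gamma_i,\ \sum_i\xi_i\gamma_i)$. Independence of the $\gamma_i$ is what restores the exponent $1/2$.

## 6. Conclusions and remarks

1. Theorem 3.7 determines the optimal rate of strong convergence to the selected solution in every $L_p[0,1]$, $1<p<\infty$, under every admissible error bound. Corollary 3.3 shows that the scheme of [24], suitably tuned, attains it for $p\ge2$.
2. The geometric rate suggested by [24, Lemma 3.1] cannot be recovered by another deterministic algorithm or by parallel evaluation, even if a nonexpansive retraction onto the solution set is available.
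3. For nonexpansive mappings in Hilbert space with a Hölder error bound of exponent $\gamma\in(0,1]$, the optimal order is $N^{-\gamma/2}$. For $\gamma<1$ this exponent is larger than the exponent $\gamma/(4-2\gamma)$ obtained in [3] for a different class of operators.
4. Corollary 3.8(ii) gives the cost of computing the sunny nonexpansive retraction of [7, 21] from an arbitrary nonexpansive retraction onto the same set.
5. The hard instances depend on the method and on $N$. We make no claim for a fixed finite dimension or for random seeds with uncountably many values. Theorem 4.2 treats quadratic growth only.
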